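# The Cost of Kronecker Rank in Shallow Kronecker Dual Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker dual layer (KDL) of rank $k$ replaces a dense weight matrix by $k$ pairs of small factors, with an activation between the factors. Existing error bounds truncate a Kronecker decomposition and require its singular values to decay. We ask how much error is due to the rank itself, so that no choice of width, weights or activations can remove it. For one hidden KDL and a dense ReLU neuron with weight matrix $W$, the best uniform error lies between $c\,\sigma_{k+1}(W)k^{-3/2}$ and $C\,\sigma_{\lfloor k/2\rfloor+1}(W)k^{-3/2}$, with absolute constants. Over all normalized shallow ReLU networks, the worst error has exact order $k^{-2}$ for every input size and every rank below full rank. For Gaussian inputs we express the error of a neuron exactly through longest decreasing subsequences of random words, and we determine the width needed to attain it for a flat spectrum.

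## 1. Introduction

Structured weight matrices reduce the cost of training and evaluating neural networks. Hogue, Kirby and Narayan [1] store the nodes of a layer as a matrix, which is multiplied first from the right and then from the left, with an activation after each product. A sum of $k$ such terms is a Kronecker dual layer (KDL) of rank $k$. Their analysis takes the inner activation to be linear and bounds the error by the discarded singular values of a Kronecker product decomposition. They observe that trained weight matrices need nearly full rank to survive this truncation, although trained KDL networks of rank one or two are accurate.

Truncation is only one way to choose a KDL. We study the best way, for networks with one hidden KDL of unrestricted width. A fully connected neural network (FNN) of this kind approximates every continuous function. A KDL network does not, because each column of its hidden layer sees the input $X$ through only $k$ matrix-vector products. The error that remains measures the cost of the rank alone. We find that, in the worst case, rank $k$ approximates a ReLU neuron as well as polynomials of degree $k^2$ approximate the ReLU on an interval.

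The paper makes four contributions: (i) upper and lower bounds on the uniform error for each dense neuron, in terms of its singular values (Theorem 4.2); (ii) a bound for shallow FNNs that gains a factor $k^{-2}$ over the truncation bound at half the rank, together with the sharp worst-case order (Corollary 4.3); (iii) an exact formula for Gaussian inputs (Theorem 4.4); and (iv) the tradeoff between rank and width in high dimension (Theorem 4.6).

**1.1. Related work.** The closest results are the truncation bound of [1] and the work of Hameed et al. [2], who show that shallow Kronecker networks are universal at full Kronecker rank and treat lower ranks by truncation. Those bounds keep the width of the FNN, whereas ours allow it to grow. Universality has also been studied for weights of low displacement rank [3] and for low-rank weights with or without a diagonal term [4]. A low-rank layer ignores a fixed subspace of inputs. A KDL need not ignore any direction, so its limitation is of a different kind.

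Density of ridge functions with restricted directions was characterized by Vostrecov and Kreines and by Lin and Pinkus [5]; see [6] for quantitative questions. Lemma 4.1 and the universality criterion in Corollary 4.3(i) are applications of this theory and of the arguments in [7, 8]. We know of no earlier sharp rates for directions of bounded matrix rank.

Several ideas come from other areas. (i) The Schur function projection behind Theorem 4.4, with its interpretation by decreasing subsequences, is the one in the quantum rank test of O'Donnell and Wright [9]; see also [10]. We transfer it to networks through the Hermite expansion. (ii) Gessel's identity [11] expresses such projections as Toeplitz determinants, and it suggested the approximant in Theorem 4.2. (iii) That proof starts from a trace estimate of Girard–Hutchinson type [12], which we analyze by separating the large eigenvalues as in [13]. (iv) The dependence on width in Theorem 4.6 resembles the staircase for random features in [14].

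**1.2. Notation.** Inputs are matrices $X\in\mathbb R^{p\times q}$, and $n=\min(p,q)$. We write $\langle W,X\rangle=\operatorname{tr}W^TX$ and $g_W(X)=g(\langle W,X\rangle)$. Singular values $\sigma_j(W)$ are in non-increasing order and vanish for $j>n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The uniform distance on $\mathbb B=\{\|X\|_F\le1\}$ is $\operatorname{dist}_\infty$. The $L^2$ distance for the standard Gaussian measure $\gamma$ is $\operatorname{dist}_\gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Fully Connected Networks and Kronecker Truncation

A shallow FNN with Lipschitz activation $\phi$ has the form

$$f(X)=a_0+\sum_{j=1}^J a_j\,\phi(\langle W_j,X\rangle+b_j),\qquad \boldsymbol a=(a_1,\dots,a_J).\tag{2.1}$$

Its weight matrix $\mathsf W$ has rows $\operatorname{vec}(W_j)^T$. Given a factorization $J=J_1J_2$, the Kronecker truncation error is

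$$\epsilon^{(l)}=\min\Big\|\mathsf W-\sum_{i=1}^l L^{(i)}\otimes R^{(i)}\Big\|_F,\qquad L^{(i)}\in\mathbb R^{J_1\times q},\quad R^{(i)}\in\mathbb R^{J_2\times p}.$$

Replacing $\mathsf W$ by a minimizer with $k$ terms changes $f$ on $\mathbb B$ by at most

$$\operatorname{Lip}(\phi)\,\|\boldsymbol a\|_2\,\epsilon^{(k)}.\tag{2.2}$$

This is the one-layer form of the estimate in [1]. Each row of a Kronecker product is a vectorized matrix of rank at most one, so the Eckart–Young theorem gives

$$\sum_{j=1}^J\sum_{i>l}\sigma_i(W_j)^2\le(\epsilon^{(l)})^2.\tag{2.3}$$

## 3. Toeplitz Determinants, Schur Functions and Polynomials

We use three groups of known results. The first is the Geronimo–Case–Borodin–Okounkov identity [15, 16], in the form given in [17]. Subscripts on functions denote Laurent coefficients.

**Lemma 3.1 ([17]).** *Let $\varphi=\varphi_+\varphi_-$ with $\varphi_\pm(z)=\exp\sum_{l\ge1}v_{\pm l}z^{\pm l}$, where both series converge near the unit circle. Then*

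$$\det(\varphi_{i-j})_{i,j=1}^m=\exp\Big(\sum_{l\ge1}l\,v_lv_{-l}\Big)\det(I-K),$$

*where $K$ is the trace class operator on $\ell^2(\{m,m+1,\dots\})$ with entries*

$$K(i,j)=\sum_{l\ge1}(\varphi_-/\varphi_+)_{i+l}\,(\varphi_+/\varphi_-)_{-j-l}.$$

For a square matrix $Z$, define $h_a(Z)$ by $\det(I-zZ)^{-1}=\sum_{a\ge0}h_a(Z)z^a$, with $h_a=0$ for $a<0$. For a partition $\lambda$ with $\ell(\lambda)$ parts, the Schur function is

$$s_\lambda(Z)=\det\big(h_{\lambda_i-i+j}(Z)\big)_{i,j=1}^{\ell(\lambda)}.\tag{3.1}$$

Let $f^\lambda$ be the number of standard Young tableaux of shape $\lambda$. The last statement below follows from the Robinson–Schensted–Knuth correspondence.

**Lemma 3.2 ([18, Chapter 7]).** *We have $(\operatorname{tr}Z)^d=\sum_{\lambda\vdash d}f^\lambda s_\lambda(Z)$, and $s_\lambda(Z)=0$ if $\ell(\lambda)>\operatorname{rank}Z$. If the eigenvalues of $Z$ form a probability vector, then $\sum_{\lambda\vdash d,\ \ell(\lambda)>k}f^\lambda s_\lambda(Z)$ is the probability that a word of $d$ independent letters with this distribution has a strictly decreasing subsequence of length $k+1$.*

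Finally, let $E_k(g;\delta)$ be the error of best uniform approximation of $g$ on $[-\delta,\delta]$ by polynomials of degree at most $k$, and let $E_{-1}$ be the uniform norm.

**Lemma 3.3 (Jackson, see [19]; Bernstein [20]).** *For $k\ge0$ and continuously differentiable $g$,*

$$E_k(g;\delta)\le\frac{\pi\delta}{2(k+1)}E_{k-1}(g';\delta).$$

*Moreover, $E_k(\mathrm{ReLU};\delta)\ge c\,\delta/(k+1)$.*

## 4. Shallow KDL Networks

A shallow KDL network of rank $k$ is one KDL followed by a linear readout:

$$F(X)=a_0+\Big\langle A,\ \phi_1\Big(\sum_{i=1}^k\Big[W_R^{(i)}\phi_2\big(XW_L^{(i)}+B_L^{(i)}\big)+B_R^{(i)}\Big]\Big)\Big\rangle.\tag{4.1}$$

Here $W_L^{(i)}\in\mathbb R^{q\times q'}$, $W_R^{(i)}\in\mathbb R^{p'\times p}$ and $A\in\mathbb R^{p'\times q'}$, and the biases are matrices of the matching sizes. The activations act entrywise. We assume that both are Lipschitz, that $\phi_1$ is not affine, and that $\phi_2$ is not constant. This covers ReLU and tanh, as well as a linear inner activation.

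Let $\mathcal N_{k,q'}$ be the set of functions (4.1) with $q'$ hidden columns and any number $p'$ of hidden rows. Let $\mathcal N_k=\bigcup_{q'}\mathcal N_{k,q'}$. Concatenating hidden layers and taking $A$ block diagonal shows that $\mathcal N_k$ is a vector space.

**4.1. Functions reachable at rank $k$.** Let $\mathcal P_k$ be the span of all polynomials in the entries of $XL$, as $L$ ranges over $\mathbb R^{q\times k}$. Powers of linear forms span all polynomials, and $\langle R,XL\rangle=\langle RL^T,X\rangle$. Hence

$$\mathcal P_k=\operatorname{span}\{\langle B,X\rangle^d:\ \operatorname{rank}B\le k,\ d\ge0\},\qquad \mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}.\tag{4.2}$$

**Lemma 4.1.** *In both $C(\mathbb B)$ and $L^2(\gamma)$, the set $\mathcal N_{k,q'}$ has the same closure as the set of sums $\sum_{b=1}^{q'}P_b(XL_b)$, with $P_b$ polynomials and $L_b\in\mathbb R^{q\times k}$. In particular, $\mathcal N_k$ and $\mathcal P_k$ have the same closure.*

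The proof is in Appendix A. The closure does not depend on the activations, but it does depend on the position of the sum. The back-propagation appendix of [1] sums over $i$ after applying $\phi_1$. With that convention a shallow network of any rank is a sum of rank-one networks, and so lies in $\mathcal N_1$.

**4.2. Uniform error analysis.** Our main result bounds the distance from a dense neuron to $\mathcal N_k$ from both sides.

**Theorem 4.2.** *Let $W\in\mathbb R^{p\times q}$ and $k\ge1$.*

*(a) For every Lipschitz function $g$ and every $0\le l<k$,*

$$\operatorname{dist}_\infty(g_W,\mathcal N_k)\le C\operatorname{Lip}(g)\,\frac{\sigma_{l+1}(W)}{(k-l)^{3/2}}.$$

*(b) For every continuous function $g$,*

$$\operatorname{dist}_\infty(g_W,\mathcal N_k)\ge\frac12E_k\Big(g;\frac{\sigma_{k+1}(W)}{33\sqrt{k+1}}\Big).$$

*In particular,*

$$c\,\frac{\sigma_{k+1}(W)}{k^{3/2}}\le\operatorname{dist}_\infty(\mathrm{ReLU}_W,\mathcal N_k)\le C\,\frac{\sigma_{\lfloor k/2\rfloor+1}(W)}{k^{3/2}}.\tag{4.3}$$

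Summing over neurons gives the corresponding statements for networks.

**Corollary 4.3.** *(i) The space $\mathcal N_k$ is dense in $C(\mathbb B)$ if and only if $k\ge n$.*

*(ii) For the FNN (2.1) and $0\le l<k$,*

$$\operatorname{dist}_\infty(f,\mathcal N_k)\le C\operatorname{Lip}(\phi)\,\|\boldsymbol a\|_2\,\frac{\epsilon^{(l)}}{(k-l)^2}.$$

*(iii) Let $\mathcal F$ be the set of ReLU networks (2.1) with $\sum_j|a_j|\,\|W_j\|_F\le1$. For $1\le k<n$,*

$$c\,k^{-2}\le\sup_{f\in\mathcal F}\operatorname{dist}_\infty(f,\mathcal N_k)\le C\,k^{-2}.$$

Both results are proved in Appendix B. Taking $l=\lfloor k/2\rfloor$ in (ii) gives the gain over (2.2), and taking $l=0$ shows that no decay of singular values is needed. Each output node of a KDL belongs to $\mathcal N_k$. The lower bounds therefore also limit how well one KDL can imitate a dense layer, with any admissible inner activation.

Two simpler constructions give only the worst-case rate $k^{-1}$. One approximates $g$ by a polynomial of degree $k$, since every monomial of that degree lies in $\mathcal P_k$. The other applies $g$ to a randomized trace estimate of $\langle W,X\rangle$. Our construction uses signed combinations of neurons to cancel most of the bias of such an estimate. The lower bound rests on the fact that Cayley's operator $\det(\partial/\partial x_{ij})_{i,j\le k+1}$ annihilates $\mathcal P_k$.

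**4.3. Mean-square error analysis.** For $g$ square integrable under the standard normal law, write $g=\sum_{d\ge0}\hat g_d\,\mathrm{He}_d/\sqrt{d!}$, where $\mathrm{He}_d$ are the monic Hermite polynomials. If $\|W\|_F=1$, draw $d$ independent letters, each equal to $j$ with probability $\sigma_j(W)^2$. Let $\ell_d(W)$ be the length of the longest strictly decreasing subsequence of this word. Let $\ell_d$ be the same length for a uniformly random permutation of $d$ elements.

**Theorem 4.4.** *If $\|W\|_F=1$, then*

$$\operatorname{dist}_\gamma(g_W,\mathcal N_k)^2=\sum_{d>k}\hat g_d^{\,2}\ \mathbb P\big(\ell_d(W)>k\big).$$

**Corollary 4.5.** *The supremum of $\operatorname{dist}_\gamma(g_W,\mathcal N_k)^2$ over all input sizes and all $\|W\|_F=1$ equals $\sum_d\hat g_d^{\,2}\,\mathbb P(\ell_d>k)$. For $g=\mathrm{ReLU}$ this is*

$$\Big(\frac{4\sqrt2}{3\pi^{3/2}}+o(1)\Big)k^{-3},\qquad k\to\infty.$$

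The proofs are in Appendix C. Since $\ell_d/\sqrt d\to2$ in probability [21, 22], rank $k$ retains almost all of each Hermite component up to degree about $k^2/4$.

**4.4. Cost in width.** The rank needed for a given accuracy is independent of the input size, but the width is not. The next result, also proved in Appendix C, separates the two effects for a flat spectrum.

**Theorem 4.6.** *Fix $k$, $g$ and a non-integer $\nu>0$. Let $p=q=n$, $W=I/\sqrt n$ and $q'=\lceil n^\nu\rceil$. Then*

$$\lim_{n\to\infty}\operatorname{dist}_\gamma(g_W,\mathcal N_{k,q'})^2=\sum_{d<\nu}\hat g_d^{\,2}\,\mathbb P(\ell_d>k)+\sum_{d>\nu}\hat g_d^{\,2}.$$

The first sum is the cost of rank and the second is the cost of width. When $\nu<k+1$ the first sum vanishes, and raising the rank to any larger fixed value does not change the limit.

## 5. Examples

Table 1 compares the best uniform error for a ReLU neuron, given by (4.3), with the error of truncating $W$ to rank $k$. The latter equals $(\sum_{j>k}\sigma_j^2)^{1/2}$.

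| Singular values, $j\le n$ | Range | Truncation | Best in $\mathcal N_k$ |
|---|---|---|---|
| $\sigma_j=n^{-1/2}$ | $k<n$ | $\sqrt{1-k/n}$ | $\asymp n^{-1/2}k^{-3/2}$ |
| $\sigma_j=j^{-r}$, $r>1/2$ | $k\le n/2$ | $\asymp k^{1/2-r}$ | $\asymp k^{-3/2-r}$ |

*Table 1. Uniform errors for one ReLU neuron. Constants in the second row depend on $r$.*

For Gaussian inputs, a ReLU neuron with $\|W\|_F=1$ has variance $\frac12-\frac1{2\pi}\approx0.341$. We have $\mathbb P(\ell_d\le1)=1/d!$ and $\mathbb P(\ell_d\le2)=\binom{2d}{d}/(d+1)!$. With the coefficients (C.1), Corollary 4.5 gives worst-case squared errors of about $0.051$ at rank one and $0.0070$ at rank two. Sufficiently wide networks of these ranks therefore capture at least about $85\%$ and $98\%$ of the variance, for every $W$. Truncation of a flat spectrum to a fixed rank captures a vanishing fraction as $n\to\infty$.

## 6. Conclusions

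With one hidden KDL, every rank below full rank leaves an error that width cannot remove. For normalized ReLU networks its worst-case order is $k^{-2}$, whatever the input size. For a single neuron it is governed by singular values with index comparable to $k$.

These results concern approximation and do not explain the training experiments in [1]. Our networks may be very wide, and the constants in Theorem 4.2 are not optimized. The two sides of (4.3) can also differ in order when the singular values decay faster than any power.

The lower bounds are specific to one hidden KDL. Indeed $\langle W,X\rangle=\operatorname{tr}(XW^T)$, and on $\mathbb B$ suitable ReLU biases switch off the off-diagonal entries of $XW^T$. A second KDL of rank one can then receive $\langle W,X\rangle$ exactly. Sharp rates for the higher-order Kronecker multi-layers of [1] remain open.

## Appendix A. Proof of Lemma 4.1

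Let $L_b\in\mathbb R^{q\times k}$ collect the $b$th columns of $W_L^{(1)},\dots,W_L^{(k)}$. Column $b$ of the hidden layer is a Lipschitz function of $XL_b$. It is therefore a limit of polynomials in $XL_b$ in either norm, which proves one inclusion.

For the converse, fix $L_1,\dots,L_{q'}$. Since $\phi_2$ is Lipschitz and not constant, $\phi_2'(x_0)$ exists and is nonzero for some $x_0$. As $\eta\to0$,

$$\frac{\phi_2(x_0+\eta x)-\phi_2(x_0)}{\eta\,\phi_2'(x_0)}\to x$$

locally uniformly, and the quotient is bounded by a constant times $|x|$. Build the $W_L^{(i)}$ from the matrices $\eta L_b$, and set every entry of $B_L^{(i)}$ to $x_0$. Absorb the remaining affine constants into $W_R^{(i)}$ and $B_R^{(i)}$. Using one hidden row per neuron, we obtain in the limit every finite linear combination of the neurons $\phi_1(\langle R,XL_b\rangle+\beta)$, with $R\in\mathbb R^{p\times k}$, $\beta\in\mathbb R$ and $b\le q'$.

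Their closed span contains $\psi(a\langle R,XL_b\rangle+\beta)$ for every convolution $\psi$ of $\phi_1$ with a smooth compactly supported function. All derivatives of $\psi$ of positive order are bounded, so we may differentiate in $a$ in either norm. At $a=0$ this gives $\psi^{(d)}(\beta)\langle R,XL_b\rangle^d$. As $\phi_1$ is not a polynomial, $\psi^{(d)}(\beta)\ne0$ for some $\psi$ and $\beta$. The closed span thus contains all polynomials in each $XL_b$. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

The upper bound uses four lemmas. Lemma B.1 shows that the functions $h_a$ need little rank, whatever their degree. Lemma B.2 builds from them an approximation of $e^{\mathrm i\operatorname{tr}S}$, given a rough value of the trace. Lemma B.3 supplies a rough value that fails with probability of order $e^{-m^2}$, and Lemma B.4 combines the two.

**Lemma B.1.** *Let $Z(X)$ be a real square matrix depending linearly on $X$. Suppose that for all real vectors $\boldsymbol u,\boldsymbol v$ we have $\boldsymbol u^TZ(X)\boldsymbol v=\langle B,X\rangle$ for some $B$ of rank at most $r$. Then $h_a(Z(X))\in\mathcal P_r$ for every $a$.*

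*Proof.* The function $(\boldsymbol u^TZ(X)\boldsymbol v)^a$ lies in $\mathcal P_r$ for all real $\boldsymbol u,\boldsymbol v$. By interpolation, so do its coefficients as a polynomial in $(\boldsymbol u,\boldsymbol v)$. For a standard complex Gaussian vector $\boldsymbol\xi$,

$$h_a(Z)=\frac1{a!}\,\mathbb E(\boldsymbol\xi^*Z\boldsymbol\xi)^a.$$

For Hermitian $Z$ this follows from diagonalization and $\mathbb E|\xi_j|^{2b}=b!$. It extends to all $Z$ because both sides are polynomials in the entries. The right side is a linear combination of the coefficients above. ∎

For a real symmetric matrix $S$ and $u\in\mathbb R$, set

$$\varphi(z)=\frac{e^{1/z-\mathrm iuz}}{\det(I-\mathrm izS)},\qquad D_m(S,u)=\det(\varphi_{i-j})_{i,j=1}^m,$$

where the Laurent coefficients are taken in a small punctured disc about zero. Explicitly,

$$\varphi_j=\sum_{a,b\ge0,\ a+b\ge j}\frac{\mathrm i^ah_a(S)\,(-\mathrm iu)^b}{b!\,(a+b-j)!}.\tag{B.1}$$

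This series converges locally uniformly in $(S,u)$, since $|h_a(S)|\le\|S\|_*^a$.

**Lemma B.2.** *Let $t=\operatorname{tr}S-u$, and let $\alpha>0$ satisfy $|t|\le\alpha^2$ and $\|S\|_F^2\le\alpha^3$. Then*

$$|D_m(S,u)-e^{\mathrm it}|\le e^{18\alpha^2+2}.$$

*If also $\alpha\le m/12$, then $|D_m(S,u)-e^{\mathrm it}|\le e^{-m/2}$.*

*Proof.* Take $\varphi_-=e^{1/z}$ and $\varphi_+=e^{-\mathrm iuz}/\det(I-\mathrm izS)$. Let

$$\Delta(z)=\prod_\mu(1-\mathrm iz\mu)e^{\mathrm iz\mu},$$

with $\mu$ running over the eigenvalues of $S$. Then $\varphi_-/\varphi_+=e^{1/z-\mathrm itz}\Delta(z)$. Put $b_j=(\varphi_-/\varphi_+)_j$ and $c_j=(\varphi_+/\varphi_-)_{-j}$.

Replacing $\varphi(z)$ by $\varphi(\eta z)$ leaves the Toeplitz determinant unchanged, and Lemma 3.1 applies for small $\eta>0$. Since $\log\varphi_+=\mathrm itz+O(z^2)$, it gives

$$D_m(S,u)=e^{\mathrm it}\det(I-K),\qquad K(i,j)=\eta^{i-j}\sum_{l\ge1}b_{i+l}c_{j+l}.\tag{B.2}$$

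The inequality $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$ gives $|\Delta(z)|\le e^{|z|^2\|S\|_F^2/2}$. The function $\varphi_-/\varphi_+$ is analytic for $z\ne0$, so Cauchy's estimate on $|z|=1/\alpha$ yields

$$|b_j|\le e^{2.5\alpha}\alpha^j.\tag{B.3}$$

For $j\ge1$, the substitution $w=1/z$ gives

$$c_j=\frac1{2\pi\mathrm i}\oint\frac{e^{-w+\mathrm it/w}}{\Delta(1/w)}\,\frac{dw}{w^{j+1}}$$

over a large circle. Because $S$ is symmetric, all singularities lie on the imaginary axis. Let $\beta=e\alpha$. The integrand is $O(|w|^{-2})$ at infinity in the half-plane $\operatorname{Re}w\ge-\beta$, so the circle may be replaced by the line $\operatorname{Re}w=-\beta$.

For $w$ on this line, the function $\mu\mapsto\log(1-\mathrm i\mu/w)+\mathrm i\mu/w$ of the real variable $\mu$ vanishes at zero together with its derivative. Its second derivative is $(w-\mathrm i\mu)^{-2}$, of modulus at most $\beta^{-2}$. Hence $|\Delta(1/w)|^{-1}\le e^{\|S\|_F^2/(2\beta^2)}$. Also $\int|w|^{-j-1}|dw|\le\pi\beta^{-j}$. Therefore

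$$|c_j|\le\tfrac12\exp\Big(\beta+\frac{|t|}\beta+\frac{\|S\|_F^2}{2\beta^2}\Big)\beta^{-j}\le\tfrac12e^{3.2\alpha}(e\alpha)^{-j}.\tag{B.4}$$

Let $\rho=\sqrt e\,\alpha$, and define the vectors $\boldsymbol x_l=(\rho^{-i-l}b_{i+l})_{i\ge m}$ and $\boldsymbol y_l=(\rho^{j+l}c_{j+l})_{j\ge m}$. By (B.3) and (B.4),

$$\|\boldsymbol x_l\|\,\|\boldsymbol y_l\|\le\frac{e^{5.7\alpha-m-l}}{2(1-e^{-1})}\le e^{6\alpha-m-l}.$$

The trace class operator $\tilde K=\sum_{l\ge1}\boldsymbol x_l\boldsymbol y_l^T$ has the same principal minors as $K$, and hence the same Fredholm determinant. This determinant is

$$\det(I-\tilde K)=\sum_{r\ge0}(-1)^r\sum_{l_1<\dots<l_r}\det\big(\boldsymbol y_{l_a}^T\boldsymbol x_{l_b}\big)_{a,b=1}^r.$$

By the Cauchy–Schwarz and Hadamard inequalities, each inner determinant is at most $\prod_a\|\boldsymbol x_{l_a}\|\|\boldsymbol y_{l_a}\|$ in modulus. With (B.2), we obtain

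$$|D_m(S,u)-e^{\mathrm it}|\le\prod_{l\ge1}\big(1+e^{6\alpha-m-l}\big)-1.$$

The logarithm of the product is at most $\int_0^\infty\log(1+e^{6\alpha-x})\,dx\le18\alpha^2+2$, which proves the first claim. If $\alpha\le m/12$, it is at most $x=e^{-m/2}/(e-1)$. Then $e^x-1\le(e-1)x$ proves the second. ∎

Now let $G$ be a standard Gaussian matrix with $m$ columns. Let $\hat\tau$ be the median eigenvalue of $G^TSG$, meaning the $\lceil m/2\rceil$th largest. It is a continuous function of $G^TSG$.

**Lemma B.3.** *If $\|S\|_F\le1$, then $\mathbb E\exp\big(m^{3/2}|\operatorname{tr}S-\hat\tau|/64\big)\le e^{2m^2}$.*

*Proof.* Write $S=S_1+S_2$, where $S_1$ keeps the $\lfloor m/4\rfloor$ eigenvalues of largest modulus, or all eigenvalues if there are fewer. Then $|\operatorname{tr}S_1|\le\sqrt m/2$ and $\|S_2\|_2\le2/\sqrt m$. Put $\tau_2=\operatorname{tr}S_2$ and $N=G^TS_2G-\tau_2I$.

The matrix $G^TS_1G$ has rank at most $m/4$. By interlacing, at least $m/4$ eigenvalues of $N$ are at least $\hat\tau-\tau_2$, and at least $m/4$ are at most $\hat\tau-\tau_2$. Take a $\frac12$-net $\mathcal M$ of the spectral-norm unit ball of symmetric $m\times m$ matrices, with $|\mathcal M|\le5^{m^2}$. Then

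$$\frac m4|\hat\tau-\tau_2|\le\|N\|_*\le2\max_{H\in\mathcal M}\operatorname{tr}(HN).$$

By rotation invariance, $\operatorname{tr}(HN)$ has the law of $\sum_{a,b}\kappa_a\mu_b(\xi_{ab}^2-1)$. Here $\kappa_a$ and $\mu_b$ are the eigenvalues of $H$ and $S_2$, and the $\xi_{ab}$ are independent standard normal variables. For $|x|\le1/4$ we have $\mathbb Ee^{x(\xi^2-1)}\le e^{2x^2}$. With $\theta=\sqrt m/8$, this gives $\mathbb Ee^{\theta\operatorname{tr}(HN)}\le e^{2\theta^2m}=e^{m^2/32}$.

Summing over the net yields

$$\mathbb E\exp\big(m^{3/2}|\hat\tau-\tau_2|/64\big)\le5^{m^2}e^{m^2/32}.$$

Restoring $\operatorname{tr}S_1$ costs a factor $e^{m^2/128}$, and $\log5+\frac1{32}+\frac1{128}<2$. ∎

**Lemma B.4.** *Let $\|S\|_F\le1$, $t=\operatorname{tr}S-\hat\tau$, $T=320\sqrt m$ and $\Omega=m^2/(144T)$. For $|\omega|\le\Omega$,*

$$\mathbb E\big|D_m(\omega S,\omega\hat\tau)-e^{\mathrm i\omega t}\big|\le2e^{-m/2},\qquad\mathbb E\big[|t|\,\mathbf 1_{|t|>T}\big]\le Te^{-2m^2}.$$

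*Proof.* Put $y=|t|/T$. Lemma B.3 says that $\mathbb Ee^{5m^2y}\le e^{2m^2}$, so

$$\mathbb E\big[e^{am^2y}\mathbf 1_{y>1}\big]\le e^{(a-3)m^2},\qquad0\le a\le5.\tag{B.5}$$

The case $a=1$ gives the second claim.

For the first, apply Lemma B.2 to $(\omega S,\omega\hat\tau)$ with $\alpha=\frac m{12}\sqrt{\max(1,y)}$. Its hypotheses hold because $|\omega t|\le m^2y/144$ and $\Omega^2\le(m/12)^3$. When $y\le1$, the error is at most $e^{-m/2}$. When $y>1$, it is at most $e^{m^2y/8+2}$. By (B.5), this event contributes at most $e^{2-23m^2/8}\le e^{-m/2}$ to the expectation. ∎

**Proof of Theorem 4.2(a).** Let $\mathcal H_k$ be the common closure of $\mathcal N_k$ and $\mathcal P_k$ in $C(\mathbb B)$. It contains every continuous function of $XL$ with $L\in\mathbb R^{q\times k}$, and $\mathcal H_k\mathcal H_{k'}\subset\mathcal H_{k+k'}$.

Suppose that $F_G(X)$ is jointly continuous and that $F_G\in\mathcal H_k$ for every $G$. Then

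$$\operatorname{dist}_\infty(g_W,\mathcal H_k)\le\sup_{X\in\mathbb B}\mathbb E|F_G(X)-g_W(X)|.\tag{B.6}$$

Indeed, $\mathbb E[F_G\mathbf 1_{\|G\|_F\le r}]$ lies in $\mathcal H_k$. Its distance from $g_W$ exceeds the right side by at most $\|g_W\|_\infty\mathbb P(\|G\|_F>r)$, which tends to zero as $r\to\infty$.

If $\sigma_{l+1}(W)=0$ or $g$ is constant, then $g_W\in\mathcal H_k$. Otherwise, rescale $W$ and $g$ so that $\sigma_{l+1}(W)=\operatorname{Lip}(g)=1$. Split the singular value decomposition as $W=W'+U\Sigma V^T$, where $W'$ consists of the first $l$ terms. Then $\langle W',X\rangle$ is a function of $XL'$ for some $L'\in\mathbb R^{q\times l}$. Set $P=U\Sigma^{1/2}$, $Q=V\Sigma^{1/2}$ and

$$S=S(X)=\tfrac12\big(P^TXQ+Q^TX^TP\big).$$

We have $\langle W,X\rangle=\langle W',X\rangle+\operatorname{tr}S$, and $\|S\|_F\le1$ on $\mathbb B$. The matrix $G^TSG$ is a function of $XQG$. Lemma B.1 gives $h_a(S)\in\mathcal P_2$.

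If $k-l\le2$, let $G$ have one column and take $F_G=g(\langle W',X\rangle+G^TSG)\in\mathcal H_{l+1}$. Since $G^TSG$ has mean $\operatorname{tr}S$ and variance at most $2$, (B.6) bounds the distance by $\sqrt2$.

If $k-l\ge3$, let $m=\lfloor(k-l)/3\rfloor$, and take $\hat\tau,t,T,\Omega$ as in Lemma B.4. Let $\Lambda$ be the odd function equal to $x$ on $[0,T]$, to $2T-x$ on $[T,2T]$, and to zero beyond. For $u\in\mathbb R$, the function

$$r_u(x)=g(u+\Lambda(x))-g(u)$$

is 1-Lipschitz and has $L^1$ norm at most $2T^2$. Fix a smooth even function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Define

$$\Gamma(u,\omega)=\frac{\chi(\omega/\Omega)}{2\pi}\int r_u(x)e^{-\mathrm i\omega x}\,dx.$$

This function is continuous and satisfies $|\Gamma|\le T^2/\pi$. The integral $\int\Gamma(u,\omega)e^{\mathrm i\omega x}d\omega$ is the convolution of $r_u$ with a fixed Schwartz kernel of integral one, rescaled to width $1/\Omega$. It therefore differs from $r_u(x)$ by at most $C/\Omega$.

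Now put $u=\langle W',X\rangle+\hat\tau$ and

$$F_G(X)=g(u)+\operatorname{Re}\int_{-\Omega}^{\Omega}\Gamma(u,\omega)\,D_m(\omega S,\omega\hat\tau)\,d\omega.$$

This is jointly continuous in $G$ and $X$. Truncating (B.1) shows that, for fixed $G$, it is a uniform limit of finite sums of products

$$\psi(X)\,h_{a_1}(S)\cdots h_{a_m}(S),$$

where $\psi$ is a continuous function of $X[L',QG]$. Hence $F_G\in\mathcal H_{l+m+2m}\subset\mathcal H_k$.

Finally, $g_W(X)=g(u+t)$, and $|g(u+t)-g(u)-r_u(t)|\le|t|\mathbf 1_{|t|>T}$. Lemma B.4 gives

$$\mathbb E|F_G(X)-g_W(X)|\le Te^{-2m^2}+\frac C\Omega+\frac4\pi\Omega T^2e^{-m/2}\le Cm^{-3/2}.$$

Since $m\ge(k-l)/5$, the claim follows from (B.6). ∎

**Proof of Theorem 4.2(b).** Put $s=k+1$. We may assume that $\sigma_s=\sigma_s(W)>0$. Both sides of the inequality are continuous in $g$ under locally uniform convergence, so we may also assume that $g$ is a polynomial. By Lemma 4.1, it suffices to bound $\varepsilon=\|g_W-F\|_{C(\mathbb B)}$ from below for $F\in\mathcal P_k$.

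Let $U_s,V_s$ contain the leading $s$ singular vectors of $W$. For $Z\in\mathbb R^{s\times s}$, substitute

$$X=U_s\operatorname{diag}(\sigma_s/\sigma_1,\dots,\sigma_s/\sigma_s)\,Z\,V_s^T.$$

Then $\|X\|_F\le\|Z\|_F$ and $\langle W,X\rangle=\sigma_s\operatorname{tr}Z$. The function $F$ becomes a combination $\tilde F(Z)$ of powers $\langle B,Z\rangle^d$ with $\det B=0$. Hence $\det(\partial_Z)\tilde F=0$.

Let $H=1/(33\sqrt s)$. For $|\tau|\le H$ and $Y$ in the cube $|y_{ij}|\le1/(2s)$, set

$$Z(\tau,Y)=Y+(\tau-\operatorname{tr}Y)\,\boldsymbol e_1\boldsymbol e_1^T.$$

Then $\operatorname{tr}Z=\tau$ and $\|Z\|_F^2\le\frac14+(H+\frac12)^2<1$. With $u(\tau)=g(\sigma_s\tau)$, the residual

$$R(\tau,Y)=u(\tau)-\tilde F(Z(\tau,Y))$$

therefore satisfies $|R|\le\varepsilon$. By the chain rule, the operator $\delta_{ij}\partial_\tau+\partial_{y_{ij}}$ acts on $\tilde F(Z(\tau,Y))$ as $\partial_{z_{ij}}$. Consequently

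$$u^{(s)}=\det(\partial_\tau I+\partial_Y)R=\sum_{j=0}^s\partial_\tau^{\,s-j}e_j(\partial_Y)R,\tag{B.7}$$

where $e_j$ denotes the sum of the principal $j\times j$ minors. The polynomial $e_j$ is a signed sum of $(s)_j=s(s-1)\cdots(s-j+1)$ distinct squarefree monomials of degree $j$.

Let the entries of $Y$ be independent, with density $\rho(y)=2s\cos^2(\pi sy)$ on $|y|\le1/(2s)$. The entries $\rho'(y_{ij})/\rho(y_{ij})$ of the matrix $\Xi$ are then independent, with mean zero and variance $(2\pi s)^2$. Since $\rho$ vanishes at the endpoints, integration by parts gives

$$v_j(\tau):=\mathbb E\,e_j(\partial_Y)R=(-1)^j\,\mathbb E[R\,e_j(\Xi)].$$

Distinct squarefree monomials in $\Xi$ are orthogonal, so $|v_j|\le\varepsilon(2\pi s)^j\sqrt{(s)_j}$.

Let $V_j$ be a $j$-fold antiderivative of $v_j$. Averaging (B.7) shows that $u-\sum_jV_j$ is a polynomial of degree at most $k$. Apply Lemma 3.3 $j$ times and use $(s)_j\ge(s/e)^j$:

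$$E_k(V_j;H)\le\frac{(\pi H/2)^j}{(s)_j}\|v_j\|_\infty\le\varepsilon\,\frac{(\pi^2Hs)^j}{\sqrt{(s)_j}}\le\varepsilon\Big(\frac{\pi^2\sqrt e}{33}\Big)^j\le2^{-j}\varepsilon.$$

Summing over $j$ gives $E_k(g;\sigma_sH)=E_k(u;H)\le2\varepsilon$, which is (b). The bounds (4.3) follow from (b) with Lemma 3.3, and from (a) with $l=\lfloor k/2\rfloor$. ∎

**Proof of Corollary 4.3.** If $k\ge n$, then $\mathcal P_k$ contains all polynomials by (4.2). If $k<n$, take $W$ with $k+1$ singular values equal to $(k+1)^{-1/2}$ and the others zero. Then (4.3) gives a distance of at least $ck^{-2}$. This proves (i) and the lower bound in (iii).

For $0\le l<k$, put $l'=l+\lfloor(k-l)/2\rfloor$. Both $k-l'$ and $l'-l+1$ are at least $(k-l)/2$, and $(l'-l+1)\sigma_{l'+1}^2\le\sum_{i>l}\sigma_i^2$. Theorem 4.2(a), applied with $l'$, yields

$$\operatorname{dist}_\infty(g_W,\mathcal N_k)\le\frac{C\operatorname{Lip}(g)}{(k-l)^2}\Big(\sum_{i>l}\sigma_i(W)^2\Big)^{1/2}.$$

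Sum this bound over the neurons of $f$. The case $l=0$ completes (iii). The Cauchy–Schwarz inequality and (2.3) give (ii). ∎

## Appendix C. Proofs for Gaussian Inputs

Equip polynomials with the Fischer inner product $[P,Q]=(P(\partial)Q)(0)$. Different degrees are orthogonal, and $[\langle B,\cdot\rangle^d,Q]=d!\,Q(B)$ for $Q$ homogeneous of degree $d$.

The operator $e^{-\nabla^2/2}$ sends monomials to products of Hermite polynomials. It thus extends to an isometry from the completed Fischer space onto $L^2(\gamma)$. For $\|W\|_F=1$, it sends $\sum_d\hat g_d\langle W,X\rangle^d/\sqrt{d!}$ to $g_W$. The Laplacian of $\langle B,X\rangle^d$ is a multiple of $\langle B,X\rangle^{d-2}$, so the isometry and its inverse preserve the polynomials in $XL$ for each $L$. By Lemma 4.1, we may compute distances in the Fischer norm.

**Proof of Theorem 4.4.** By Lemma 3.2, $\langle W,X\rangle^d=P_d+Q_d$, where

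$$P_d=\sum_{\lambda\vdash d,\ \ell(\lambda)\le k}f^\lambda s_\lambda(W^TX),\qquad Q_d=\sum_{\lambda\vdash d,\ \ell(\lambda)>k}f^\lambda s_\lambda(W^TX).$$

Lemma B.1 gives $h_a(W^TX)\in\mathcal P_1$, so $P_d\in\mathcal P_k$ by (3.1) and (4.2). The polynomial $Q_d$ vanishes on all matrices of rank at most $k$, so it is orthogonal to $\mathcal P_k$. The squared distance from $\langle W,X\rangle^d/\sqrt{d!}$ to $\mathcal P_k$ is therefore

$$\frac{[Q_d,Q_d]}{d!}=\frac{[\langle W,\cdot\rangle^d,Q_d]}{d!}=Q_d(W)=\mathbb P(\ell_d(W)>k).$$

The last equality is Lemma 3.2 with $Z=W^TW$. Since $\mathcal P_k$ is graded, summing over $d$ proves the theorem. ∎

**Proof of Corollary 4.5.** Breaking ties between equal letters at random turns the word into a uniform permutation, and preserves its strictly decreasing subsequences. Thus $\mathbb P(\ell_d(W)>k)\le\mathbb P(\ell_d>k)$. For $W=I/\sqrt n$ and fixed $d$, the probability of a tie tends to zero as $n\to\infty$. Dominated convergence gives the stated supremum.

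For the ReLU, $\hat g_0^{\,2}=1/(2\pi)$ and $\hat g_1^{\,2}=1/4$. Two Gaussian integrations by parts give $\hat g_d=\mathrm{He}_{d-2}(0)/\sqrt{2\pi\,d!}$ for $d\ge2$. This vanishes for odd $d$, while for even $d$,

$$\hat g_d^{\,2}=\frac{((d-3)!!)^2}{2\pi\,d!}\sim\frac{d^{-5/2}}{\sqrt{2\pi^3}}.\tag{C.1}$$

Hence $\sum_{d>D}\hat g_d^{\,2}\sim D^{-3/2}/(3\sqrt{2\pi^3})$.

For $d\le k^2/16$, a union bound gives $\mathbb P(\ell_d>k)\le\binom d{k+1}/(k+1)!\le2^{-k-1}$. The remaining degrees have total weight $O(k^{-3})$. Fix $\eta\in(0,1)$. Since $\ell_d/\sqrt d\to2$ in probability and $\mathbb P(\ell_d>k)$ increases with $d$, this probability tends uniformly to $0$ for $d\le(1-\eta)k^2/4$ and to $1$ for $d\ge(1+\eta)k^2/4$. Letting $\eta\to0$ shows that the sum is asymptotic to the tail at $D=k^2/4$. ∎

**Proof of Theorem 4.6.** A homogeneous polynomial of degree $d$ can be written uniquely as $\langle T,X^{\otimes d}\rangle$, where the $n^d\times n^d$ matrix $T$ is invariant under simultaneous permutations of its row and column factors. Its squared Fischer norm is $d!\,\|T\|_F^2$.

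For a polynomial in $XL$, the matrix $T$ is a combination of matrices $R^{\otimes d}(L^{\otimes d})^T$, and so has rank at most $k^d$. The degree-$d$ part of a sum of $q'$ such polynomials has rank at most $q'k^d$. The matrix $W^{\otimes d}$ has $n^d$ equal singular values. By the Eckart–Young theorem and the proof of Theorem 4.4,

$$\operatorname{dist}_\gamma(g_W,\mathcal N_{k,q'})^2\ge\sum_d\hat g_d^{\,2}\max\Big\{\mathbb P(\ell_d(W)>k),\ 1-q'(k/n)^d\Big\}.$$

For the reverse inequality, consider the sum of the spaces $\operatorname{range}(L^{\otimes d})$ over all $L\in\mathbb R^{n\times k}$. It has dimension at most $n^d$, so it is the sum of at most $n^d$ of them, say those of $L_1,L_2,\dots$. Every homogeneous element of $\mathcal P_k$ of degree $d$ then has $T=\sum_bT_b(L_b^{\otimes d})^T$ for some matrices $T_b$. It equals $\sum_b\langle T_b,(XL_b)^{\otimes d}\rangle$ and needs at most $n^d$ columns.

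For large $n$ we have $\sum_{d<\nu}n^d\le q'$. All the projections $P_d$ with $d<\nu$ can then be used together, so

$$\operatorname{dist}_\gamma(g_W,\mathcal N_{k,q'})^2\le\sum_{d<\nu}\hat g_d^{\,2}\,\mathbb P(\ell_d(W)>k)+\sum_{d>\nu}\hat g_d^{\,2}.$$

By dominated convergence, both bounds tend to the stated limit. ∎
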